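# The Binomial Bound for Poisson Subsampled Rényi DP Is Optimal for Every RDP Curve up to a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the binomial bound for Poisson subsampled Rényi differential privacy (RDP) can be improved (Zhu & Wang, 2019; Steinke, 2022). The known matching lower bound requires one pair of neighboring datasets to be the worst case at all orders at once. We remove this requirement. For every mechanism and every integer order $\alpha\ge2$ at which its RDP is finite, no rule that sees only the exact RDP curve can improve the bound by more than a factor of $2$, or by more than $\log(2)/(\alpha-1)$. For every sampling rate below $1/2$, explicit examples approach each of these constants as $\alpha$ grows. The main step is an approximation theorem: wherever it is finite, every RDP curve is within a factor of $2$ of the curve of a single pair of distributions, simultaneously at all real orders above one.

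## 1. Introduction

The moments accountant (Abadi et al., 2016) is modular. An analyst works out the RDP curve $\epsilon_{\mathcal M}(\cdot)$ of a mechanism $\mathcal M$, and generic rules then handle subsampling and composition. When each record is kept with probability $\gamma$, the rule at an integer order $\alpha\ge2$ is

$$\epsilon^{\rm bin}_{\mathcal M}(\alpha,\gamma)=\frac1{\alpha-1}\log\Big\{1+\sum_{\ell=2}^{\alpha}\binom\alpha\ell\gamma^\ell(1-\gamma)^{\alpha-\ell}\big(e^{(\ell-1)\epsilon_{\mathcal M}(\ell)}-1\big)\Big\}.\tag{1}$$

Zhu & Wang (2019) proved this upper bound under a sign condition on the odd Pearson–Vajda divergences. For general mechanisms they needed an extra factor of $3$ inside the logarithm. Steinke (2022) showed that (1) holds for every mechanism.

The bound is usually called tight, because it is attained when one pair of distributions realizes all of $\epsilon_{\mathcal M}(2),\dots,\epsilon_{\mathcal M}(\alpha)$. The Gaussian and Laplace mechanisms have such a pair. In general, however, an RDP curve is a supremum over pairs, and the worst pair changes with the order. This already happens when two mechanisms with crossing curves are run on disjoint groups of people. Formula (1) then adds up losses that belong to different people.

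This raises the question of whether a better rule can extract much more from the same curve. We answer it with sharp constants.

1. **A lower bound for every curve.** Wherever an RDP curve is finite, a single pair of distributions obeys it in both directions and attains at least half of it (Theorem 4). Consequently, no rule based on the exact curve improves a finite value of (1) by more than a factor of $2$ or an additive $\log(2)/(\alpha-1)$. One witness serves all sampling rates and integer orders (Theorem 5).

2. **Matching examples.** We give a family of upper bounds that contains (1) (Proposition 7). For every $\gamma<1/2$ and suitable large orders, these bounds beat (1) on explicit curves by a factor approaching $2$ (Theorem 8). Thus (1) is not the optimal rule, and neither constant above can be reduced.

3. **The limit of the earlier argument.** Earlier lower bounds use a pair produced by $\mathcal M$ itself. In the worst case over mechanisms and sampling rates, such witnesses miss the sum in (1) by a factor of $(1+o(1))\sqrt{\pi\alpha/2}$ (Theorem 9). A constant factor therefore requires constructing a new pair.

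## 2. Background and Problem Setup

**Rényi differential privacy.** A dataset is a subset of a finite population. Two datasets are neighbors if they differ by adding or removing one person. Let $\mathcal F_{\mathcal M}$ be the set of pairs $(\mathcal M(X),\mathcal M(X'))$ over neighbors $X,X'$. It is closed under swapping the two distributions.

**Definition 1** (RDP curve; Mironov, 2017). *For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$, which is $\infty$ unless $P\ll Q$. The RDP curve of $\mathcal M$ and its excess are*

$$\epsilon_{\mathcal M}(\alpha)=\sup_{(P,Q)\in\mathcal F_{\mathcal M}}D_\alpha(P\|Q),\qquad \Delta_{\mathcal M}(\alpha)=e^{(\alpha-1)\epsilon_{\mathcal M}(\alpha)}-1.$$

Likewise, write $\Delta_\alpha(P\|Q)=e^{(\alpha-1)D_\alpha(P\|Q)}-1$. A factor of $2$ in the excess controls both the relative and the additive error in RDP, since

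$$\log(1+\Delta/2)\ge\max\{\tfrac12\log(1+\Delta),\ \log(1+\Delta)-\log2\}.\tag{2}$$

**Definition 2** (Poisson subsampling). *For $\gamma\in(0,1)$, $\mathsf{Poisson}_\gamma$ keeps each record independently with probability $\gamma$.*

**Three bounds.** Fix an integer $\alpha\ge2$ with $\epsilon_{\mathcal M}(\alpha)<\infty$, and put $b_\ell=\binom\alpha\ell\gamma^\ell(1-\gamma)^{\alpha-\ell}$. The binomial theorem gives

$$\Delta_\alpha\big((1-\gamma)Q+\gamma P\,\|\,Q\big)=\sum_{\ell=2}^\alpha b_\ell\,\Delta_\ell(P\|Q).\tag{3}$$

Suppressing $\alpha$ and $\gamma$, define

$$\Delta^{\rm pair}_{\mathcal M}=\sup_{(P,Q)\in\mathcal F_{\mathcal M}}\sum_{\ell=2}^\alpha b_\ell\Delta_\ell(P\|Q),\qquad \Delta^{\rm bin}_{\mathcal M}=\sum_{\ell=2}^\alpha b_\ell\Delta_{\mathcal M}(\ell),$$

$$\Delta^{\rm opt}_{\mathcal M}=\sup\big\{\Delta_{\mathcal M'\circ\mathsf{Poisson}_\gamma}(\alpha):\ \epsilon_{\mathcal M'}(s)\le\epsilon_{\mathcal M}(s)\text{ for all real }s>1\big\}.$$

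Here $\mathcal M'$ may have any finite population. The quantity $\Delta^{\rm bin}_{\mathcal M}$ is the sum in (1). The quantity $\epsilon^{\rm opt}_{\mathcal M}=\frac1{\alpha-1}\log(1+\Delta^{\rm opt}_{\mathcal M})$ is the best guarantee that follows from the whole curve.

We cite one result to handle the reverse divergence.

**Lemma 3** (Steinke, 2022, Section 6.5). *For mutually absolutely continuous $P,Q$,*

$$D_\alpha\big(Q\|(1-\gamma)Q+\gamma P\big)\le\max\Big\{D_\alpha\big((1-\gamma)Q+\gamma P\|Q\big),\ D_\alpha\big((1-\gamma)P+\gamma Q\|P\big)\Big\}.$$

It follows that

$$\Delta_{\mathcal M\circ\mathsf{Poisson}_\gamma}(\alpha)\le\Delta^{\rm pair}_{\mathcal M}\le\Delta^{\rm opt}_{\mathcal M}\le\Delta^{\rm bin}_{\mathcal M}.\tag{4}$$

For the first inequality, condition on the other people's sampling coins and use joint convexity of $\Delta_\alpha$, Lemma 3 and (3). For the second, use the one-person mechanism that samples from $P$ if the person is present and from $Q$ otherwise. The third follows by applying the first to each $\mathcal M'$.

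**Related work.** Theorem 6 of Zhu & Wang (2019) rests on the fact that $\Delta^{\rm pair}_{\mathcal M}=\Delta^{\rm bin}_{\mathcal M}$ when one pair attains every order. It follows Proposition 11 of Wang et al. (2019), which makes the same assumption for sampling without replacement. Without that assumption, choosing the largest term of the sum gives only $\Delta^{\rm opt}_{\mathcal M}\ge\Delta^{\rm bin}_{\mathcal M}/(\alpha-1)$. We know of no earlier constant-factor bound for all curves.

Zhu et al. (2022) show that the privacy profile of every mechanism is exactly that of one dominating pair. They also observe that this pair need not attain the mechanism's RDP. Bok (2026) studies Rényi dominating pairs for DP-SGD, with a pair chosen for each order. Riess et al. (2026) find the optimal conversion from an RDP curve to $f$-DP, with a binary witness for each point of the trade-off function. Our problem requires one witness for many orders at once.

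The closest mathematical precedent we know is due to Erdős & Kővári (1956). They approximate the maximum modulus of an entire function, within absolute constant factors, by a power series with nonnegative coefficients. Theorem 4 is an analogue for probability distributions that also controls the reverse divergence and has the sharp constant. Its proof uses duality and zero counting, which are classical tools for moment problems (Karlin & Studden, 1966). The constant $2$ comes from a weighted-median argument.

**More notation.** For mutually absolutely continuous $P,Q$, let $\mu$ be the law of $L=dP/dQ$ under $Q$. It is a law on $(0,\infty)$ with mean one. Every such law arises, by taking $Q=\mu$ and $P(dx)=x\mu(dx)$. For real $s$, define

$$k_s(x)=\int_1^x(x-u)u^{s-2}\,du,\qquad G_\mu(s)=\int k_s\,d\mu.$$

Then $k_s(1)=k_s'(1)=0$ and $k_s''(x)=x^{s-2}$. For $s\notin\{0,1\}$ we have $k_s(x)=\frac{x^s-1-s(x-1)}{s(s-1)}$. Hence, for $s>1$,

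$$\Delta_s(P\|Q)=s(s-1)G_\mu(s),\qquad\Delta_s(Q\|P)=s(s-1)G_\mu(1-s).\tag{5}$$

## 3. Main Results

The first theorem does not involve subsampling. It applies in particular to $\mathcal F=\mathcal F_{\mathcal M}$.

**Theorem 4** (One pair for all orders). *Let $\mathcal F$ be a nonempty family of pairs of distributions that is closed under swapping, and let $\epsilon(s)=\sup_{(P',Q')\in\mathcal F}D_s(P'\|Q')$. There is a pair $(P,Q)$ such that, for every real $s>1$ with $\epsilon(s)<\infty$,*

$$\max\{D_s(P\|Q),D_s(Q\|P)\}\le\epsilon(s),\qquad \Delta_s(P\|Q)\ge\tfrac12\big(e^{(s-1)\epsilon(s)}-1\big).$$

The proof is in Appendix A. It selects the best approximation from below on a finite set of orders. If its likelihood ratio takes $n$ values and the ratio $1/2$ fails, duality produces $n-1$ separate dips below half of the curve. Each dip forces a weighted median of the $n$ values to advance, and there are too few values to allow this.

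**Theorem 5** (Lower bound for every curve). *For every mechanism $\mathcal M$, there is a mechanism $\mathcal M^*$ with exactly the same RDP curve and the following property. For all $\gamma\in(0,1)$ and all integers $\alpha\ge2$ with $\epsilon_{\mathcal M}(\alpha)<\infty$,*

$$\Delta_{\mathcal M^*\circ\mathsf{Poisson}_\gamma}(\alpha)\ge\tfrac12\Delta^{\rm bin}_{\mathcal M}.$$

*In particular,*

$$\max\Big\{\frac{\epsilon^{\rm bin}_{\mathcal M}}2,\ \epsilon^{\rm bin}_{\mathcal M}-\frac{\log2}{\alpha-1}\Big\}\le\epsilon^{\rm opt}_{\mathcal M}\le\epsilon^{\rm bin}_{\mathcal M}.$$

*Proof.* Take $(P,Q)$ from Theorem 4 and add a person $*$ to the population. Let $\mathcal M^*$ run $\mathcal M$ on everyone else. It also releases an independent sample from $P$ if $*$ is present, and from $Q$ otherwise. Its curve is the maximum of $\epsilon_{\mathcal M}$ and the two curves of $(P,Q)$, which equals $\epsilon_{\mathcal M}$.

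After subsampling, the datasets $\{*\}$ and $\varnothing$ have the excess in (3). Each term is at least $b_\ell\Delta_{\mathcal M}(\ell)/2$. The last display follows from (2) and (4). ∎

**Remark 6** (Moments accountant). Suppose that $\mathcal M^*$ is run $k$ times on independent subsamples with rates $\gamma_1,\dots,\gamma_k$. The divergences between $\{*\}$ and $\varnothing$ add. So, at the orders covered by Theorem 5, any valid accountant that knows only the curve and the rates must report RDP at least $\frac12\sum_t\epsilon^{\rm bin}_{\mathcal M}(\alpha,\gamma_t)$. At a fixed rate, its report for $2k$ rounds is no smaller than the binomial bound for $k$ rounds.

We next show that the remaining gap is real. The first step is to allow other polynomials in place of the binomial expansion.

**Proposition 7** (A family of upper bounds). *Let $\alpha\ge2$ be an integer. Suppose that $y_0,\dots,y_{\alpha-2}\ge0$ satisfy $(1-\gamma+\gamma u)^{\alpha-2}\le\sum_dy_du^d$ for all $u>0$. Then every $\mathcal M$ with $\epsilon_{\mathcal M}(\alpha)<\infty$ satisfies*

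$$\Delta_{\mathcal M\circ\mathsf{Poisson}_\gamma}(\alpha)\le\gamma^2\sum_{d=0}^{\alpha-2}\frac{\alpha(\alpha-1)}{(d+2)(d+1)}\,y_d\,\Delta_{\mathcal M}(d+2).$$

*Proof.* Taylor's formula at $1$ and $\mathbb EL=1$ give, for each pair,

$$\mathbb E(1-\gamma+\gamma L)^\alpha-1=\alpha(\alpha-1)\gamma^2\,\mathbb E\int_1^L(L-u)(1-\gamma+\gamma u)^{\alpha-2}\,du.\tag{6}$$

The map $g\mapsto\int_1^L(L-u)g(u)\,du$ preserves inequalities, whether $L$ is above or below $1$. Apply the hypothesis, then (5), then the first inequality in (4). ∎

The binomial expansion recovers (1). On some curves, a polynomial with only five terms is almost twice as good.

**Theorem 8** (Sharpness). *Fix $\gamma\in(0,1/2)$, $\tau>0$ and $\eta\in(0,1)$. For every sufficiently large $\alpha\equiv2\pmod4$, there is a pure-DP mechanism $\mathcal M$ on two people with*

$$\Delta^{\rm bin}_{\mathcal M}\ge(2-\eta)\tau,\qquad\Delta^{\rm opt}_{\mathcal M}\le(1+\eta)\tau.$$

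*The second bound uses only five of the values $\epsilon_{\mathcal M}(2),\dots,\epsilon_{\mathcal M}(\alpha)$.*

The proof is in Appendix B. With $\eta$ and $\tau$ small, $\epsilon^{\rm bin}_{\mathcal M}/\epsilon^{\rm opt}_{\mathcal M}$ approaches $2$. With $\eta$ small and $\tau$ large, $(\alpha-1)(\epsilon^{\rm bin}_{\mathcal M}-\epsilon^{\rm opt}_{\mathcal M})$ approaches $\log2$. Thus both constants in Theorem 5 are optimal, and so is the constant $1/2$ in Theorem 4.

Finally, we measure what is lost by using only the mechanism's own pairs. Put

$$\sigma_{n,d}=\max_{p\in[0,1]}\binom ndp^d(1-p)^{n-d},\qquad S_n=\sum_{d=0}^n\sigma_{n,d}.$$

The sum $S_n$ is familiar from universal coding (Shtarkov, 1987). Stirling's formula gives $S_n\sim\sqrt{\pi n/2}$.

**Theorem 9** (The mechanism's own pairs). *For every integer $\alpha\ge3$,*

$$S_\alpha-3\le\sup_{\mathcal M,\gamma}\frac{\Delta^{\rm bin}_{\mathcal M}}{\Delta^{\rm pair}_{\mathcal M}}\le S_{\alpha-2},$$

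*where the supremum is over $\gamma\in(0,1)$ and mechanisms with $0<\epsilon_{\mathcal M}(\alpha)<\infty$.*

This is also proved in Appendix B.

## 4. Discussion

**Where the factor of two comes from.** In Theorem 8, one person supplies the terms of (1) below order $\alpha/2$, and the other supplies the terms above it. The two contributions are nearly equal. A single pair that fully imitated both people would have about twice the permitted excess where their curves cross. The terms near the crossing contribute little to (1), but the constraint there limits the whole sum.

**When only an upper bound on the curve is known.** Theorem 5 concerns exact curves. Given an arbitrary upper bound $\bar\epsilon(\cdot)$, apply Theorem 4 to all pairs that obey $\bar\epsilon$ in both directions. Their supremum is the tightest curve implied by $\bar\epsilon$. Where it is finite, (1) evaluated on this tightened curve is within a factor of $2$ of the best guarantee that follows from $\bar\epsilon$.

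**One Rényi dominating pair.** Two independent copies of the pair in Theorem 4 satisfy

$$\epsilon(s)\le D_s(P^{\otimes2}\|Q^{\otimes2})\le2\epsilon(s)$$

wherever $\epsilon(s)$ is finite. So a Rényi dominating pair can be chosen independently of the order, at the cost of a factor of $2$.

**Sampling without replacement.** Theorem 4 also applies to replace-one neighbors. Let a mechanism sample from $P$ if its batch contains a marked record, and from $Q$ otherwise. If a fraction $\gamma$ of the records is drawn without replacement, a dataset with one marked record and a dataset with none again give (3). Hence the lower bound of Wang et al. (2019) extends to every finite exact curve, with its excess halved.

## 5. Conclusion

For exact RDP curves and integer orders, the largest possible improvement of the binomial bound is a factor of $2$. Larger gains in RDP require more information about the mechanism. For example, keeping a separate curve for each pair can reduce the excess by a factor of about $\sqrt{\pi\alpha/2}$.

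Our examples approach the factor of $2$ only as $\alpha\to\infty$, and we have not determined the best constant at each fixed order. The examples also concern RDP at a given order. We do not claim the same gain after optimizing the order in a conversion to $(\epsilon,\delta)$-DP.

## A. Proof of Theorem 4

We use two standard facts.

- **Descartes' rule for real exponents** (Jameson, 2006). A nonzero finite sum $\sum_ic_ix^{s_i}$, with $s_1<s_2<\cdots$, has at most as many positive zeros, counted with multiplicity, as its nonzero coefficients have sign changes.
- **Lagrange multipliers** (Luenberger, 1969, Section 8.3). Suppose that an affine function attains its maximum over a convex set subject to finitely many affine inequalities, and that some point of the set satisfies all of them strictly. Then there are nonnegative multipliers, zero on constraints that are slack at the maximizer, such that the maximizer also maximizes the Lagrangian over the whole set.

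### A.1. Two lemmas on the kernel

**Lemma 10.**

*(a) The function $k_s(x)$ is positive for $x\ne1$, convex in $x$, and increasing in $x$ on $[1,\infty)$. As a function of $s$, it is convex, nondecreasing if $x\ge1$, and nonincreasing if $x\le1$.*

*(b) If $x<x'$ and $s<t$, then $k_s(x')k_t(x)\le k_t(x')k_s(x)$.*

*Proof.* Part (a) follows from the defining integral. It gives (b) when $x\le1\le x'$.

If $1<x<x'$, let $U$ have density proportional to $(x'-u)u^{s-2}$ on $(1,x')$. Then

$$\frac{k_s(x)}{k_s(x')}=\mathbb E\frac{(x-U)_+}{x'-U}.$$

The function inside the expectation is nonincreasing. Raising $s$ multiplies the density by an increasing function, so $U$ increases stochastically. Hence the ratio is nonincreasing in $s$.

If $x<x'<1$, let $U$ have density proportional to $(u-x)u^{s-2}$ on $(x,1)$. Then $k_s(x')/k_s(x)=\mathbb E[(U-x')_+/(U-x)]$. The function inside is now nondecreasing, so this ratio is nondecreasing in $s$. ∎

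**Lemma 11.** *Let $s<r<t$ with $t>1$, and let $u,v$ be distinct positive numbers. There are $c_s,c_t>0$ and an affine function $h$ such that*

$$k_r(x)\le h(x)+c_sk_s(x)+c_tk_t(x)\qquad(x>0),$$

*with equality at $u$ and $v$. Moreover $h(1)\ge0$, and $h\equiv0$ if $u=1$.*

*Proof.* The span of $1,x,k_s,k_r,k_t$ has dimension five, so it contains a nonzero $\varphi$ with double zeros at $u$ and $v$. This $\varphi$ is not affine, and $\varphi''$ is a combination of $x^{s-2},x^{r-2},x^{t-2}$.

By Descartes' rule, $\varphi''$ has at most two positive zeros. By Rolle's theorem, $\varphi$ has at most four. It therefore has exactly the two double zeros and does not change sign, so we may take $\varphi\ge0$.

Rolle's theorem also gives $\varphi''$ at least two zeros. Its three coefficients are thus nonzero and alternate in sign. Since $t>1$, letting $x\to\infty$ shows that the coefficient of $k_t$ is positive. Scale $\varphi$ so that the coefficient of $k_r$ is $-1$.

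Finally, $h(1)=\varphi(1)$ and $h'(1)=\varphi'(1)$, which gives the last two assertions. ∎

### A.2. Finitely many orders

Let $J=\{s>1:\epsilon(s)<\infty\}$. If $J$ is empty, or all pairs in $\mathcal F$ consist of equal distributions, take $P=Q$. Otherwise all pairs in $\mathcal F$ are mutually absolutely continuous. Identify them with their laws $\mu$, and put

$$F(s)=\sup_{\mu\in\mathcal F}G_\mu(s)>0.$$

The function $F$ is convex. By (5) and closure under swapping, $F(1-s)=F(s)$ for $s>1$. If $1<r<t$, then $r\in[1-t,t]$, so

$$F(r)\le F(t).\tag{7}$$

In particular, $J$ is an interval with left endpoint $1$. By (5), it suffices to find a mean-one law $\mu$ with

$$F(s)/2\le G_\mu(s)\le F(s),\qquad G_\mu(1-s)\le F(s)\qquad(s\in J).\tag{8}$$

For a finite set $\Sigma\subset J$ with at least two elements, put $T=\max\Sigma$. Let $\mathcal K_\Sigma$ be the set of mean-one laws on $(0,\infty)$ satisfying $G_\mu\le F$ on $\Sigma\cup(1-\Sigma)$.

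**Lemma 12.** *Some $\mu\in\mathcal K_\Sigma$ satisfies $G_\mu\ge F/2$ on $\Sigma\setminus\{T\}$.*

*Proof.* **Step 1: an optimal law.** The moments of orders $T$ and $1-T$ are bounded on $\mathcal K_\Sigma$. So $\mathcal K_\Sigma$ is tight in $(0,\infty)$, and $x^s$ is uniformly integrable for $1-T<s<T$. Fatou's lemma preserves the two extreme constraints under weak limits. Thus $\mathcal K_\Sigma$ is weakly compact, and

$$\lambda=\max_{\mu\in\mathcal K_\Sigma}\ \min_{r\in\Sigma\setminus\{T\}}\frac{G_\mu(r)}{F(r)}$$

is attained at some $\mu^*$. Any nontrivial member of $\mathcal F$ shows that $\lambda>0$. Write $G=G_{\mu^*}$, and suppose for contradiction that $\lambda<1/2$.

**Step 2: duality.** Let $\mathcal D$ be the convex set of mean-one laws with finite moments of orders $T$ and $1-T$. The point $(\mu^*,\lambda)$ maximizes $\lambda'$ over $(\mu,\lambda')\in\mathcal D\times\mathbb R$ subject to

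$$G_\mu(s)\le F(s)\quad(s\in\Sigma\cup(1-\Sigma)),\qquad\lambda'F(r)\le G_\mu(r)\quad(r\in\Sigma\setminus\{T\}).$$

The point mass at $1$, with $\lambda'=-1$, is strictly feasible. Let $y_s,w_r\ge0$ be multipliers for the two groups of constraints. Maximizing the Lagrangian in $\lambda'$ gives $\sum_rw_rF(r)=1$, so $w\ne0$. Complementary slackness gives

$$y_s>0\ \Rightarrow\ F(s)=G(s),\qquad w_r>0\ \Rightarrow\ F(r)=G(r)/\lambda>2G(r).$$

In particular, $y$ and $w$ have disjoint supports. Also, $\mu^*$ minimizes $\int f\,d\mu$ over $\mathcal D$, where $f=\sum_sy_sk_s-\sum_rw_rk_r$.

For $m>0$, let $V(m)$ be the infimum of $\int f\,d\mu$ over laws with mean $m$ and the same two moments finite. The function $V$ is convex, satisfies $V\le f$, and is finite at the interior point $1$. It therefore has a supporting line at $1$. Subtracting this line from $f$ gives a function $\varphi$ with

$$\varphi\ge0,\qquad\int\varphi\,d\mu^*=0,\qquad\varphi''(x)=\sum_sy_sx^{s-2}-\sum_rw_rx^{r-2}\not\equiv0.$$

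**Step 3: alternation.** By Descartes' rule and Rolle's theorem, $\varphi$ has finitely many zeros. So $\mu^*$ is supported on points $x_1<\dots<x_n$, with positive masses $\pi_1,\dots,\pi_n$. Since $\lambda>0$, we have $n\ge2$.

Each $x_i$ is a zero of $\varphi$ of multiplicity at least two. Hence $\varphi''$ has at least $2n-2$ zeros, and its coefficients have at least $2n-2$ sign changes. The largest order with a nonzero multiplier exceeds $1$, because $w\ne0$. Its coefficient is positive, because $\varphi\ge0$ near infinity. Reading the signs downward from that order gives

$$s_0<r_1<s_1<\dots<r_{n-1}<s_{n-1},\qquad F(s_j)=G(s_j),\quad F(r_j)>2G(r_j).\tag{9}$$

All these orders exceed $1$, except possibly $s_0$.

**Step 4: a weighted median.** Put $A_i(s)=\sum_{l\le i}\pi_lk_s(x_l)$, with $A_0=0$. Let $i(s)$ be the least $i$ such that $A_i(s)\ge G(s)/2$. By minimality, $x_{i(s)}\ne1$.

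For $s<t$, summing Lemma 10(b) over indices on opposite sides of $i$ gives

$$\big(G(s)-A_i(s)\big)A_i(t)\le\big(G(t)-A_i(t)\big)A_i(s).$$

Taking $i=i(t)$ shows that $i(s)\le i(t)$. We claim that

$$i(s_{j-1})<i(s_j)\qquad(1\le j\le n-1).\tag{10}$$

Write $(s,r,t)=(s_{j-1},r_j,s_j)$ and suppose that $i(s)=i(t)=i$. Put $C=2G(r)/k_r(x_i)$. The definition of the median and Lemma 10(b) give

$$G(s)\le2\sum_{l\ge i}\pi_lk_s(x_l)\le Ck_s(x_i),\qquad G(t)\le2\sum_{l\le i}\pi_lk_t(x_l)\le Ck_t(x_i).$$

Apply Lemma 11 with $u=1$ and $v=x_i$, and integrate against each law in $\mathcal F$. Since $F=G$ at $s$ and $t$,

$$F(r)\le c_sF(s)+c_tF(t)\le C\big(c_sk_s(x_i)+c_tk_t(x_i)\big)=Ck_r(x_i)=2G(r).$$

This contradicts (9) and proves (10).

**Step 5: the first dip.** We claim that

$$i(s_1)\ge3.\tag{11}$$

Write $(s,r,t)=(s_0,r_1,s_1)$ and suppose that $i(t)\le2$. Then $F=G\le2A_2$ at both $s$ and $t$.

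If $x_2\le1$, then $A_2$ is nonincreasing by Lemma 10(a). Using (7),

$$F(r)\le F(t)\le2A_2(t)\le2A_2(r)\le2G(r),$$

contrary to (9).

If $x_2>1$, merge the atoms $x_2,\dots,x_n$ at their conditional mean $\bar x\ge x_2$. This produces a mean-one law $\nu$ on $\{x_1,\bar x\}$. By Lemma 10(a) and Jensen's inequality,

$$A_2\le G_\nu\le G.$$

Apply Lemma 11 with $u=x_1$ and $v=\bar x$. Integrating against $\nu$ gives $G_\nu(r)=h(1)+c_sG_\nu(s)+c_tG_\nu(t)$. Integrating against the laws in $\mathcal F$ gives

$$\begin{aligned}F(r)&\le h(1)+c_sF(s)+c_tF(t)\\&\le h(1)+2c_sG_\nu(s)+2c_tG_\nu(t)\\&=2G_\nu(r)-h(1)\le2G(r).\end{aligned}$$

This again contradicts (9), so (11) holds.

Together, (10) and (11) give $i(s_{n-1})\ge n+1$, although there are only $n$ atoms. Therefore $\lambda\ge1/2$. ∎

### A.3. All orders

Choose finite sets $\Sigma_1\subset\Sigma_2\subset\cdots\subset J$ whose union is dense in $J$, and take $\mu_m$ from Lemma 12. These laws lie in the compact set $\mathcal K_{\Sigma_1}$, so a subsequence converges weakly to a mean-one law $\mu$ on $(0,\infty)$.

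Let $s<t$ both belong to the union. For large $m$, the law $\mu_m$ satisfies (8) at $s$, and its moments of orders $t$ and $1-t$ are uniformly bounded. By uniform integrability, $\mu$ satisfies (8) at $s$. Thus (8) holds on a dense subset of $J$.

The functions $F(s)$, $G_\mu(s)$ and $G_\mu(1-s)$ are convex and finite in the interior of $J$, so they are continuous there. They are also lower semicontinuous, by Fatou's lemma. With convexity, this makes them left-continuous at the right endpoint of $J$ if it belongs to $J$. Hence (8) holds throughout $J$. ∎

## B. Proofs of Theorems 8 and 9

For $x>1$ and $0<q<1/x$, call $(P,Q)=(\mathrm{Ber}(qx),\mathrm{Ber}(q))$ the $(q,x)$-*spike*. Given spikes $(P_i,Q_i)$, the associated mechanism releases one independent bit for each person $i$. The bit has law $P_i$ if that person is present and $Q_i$ otherwise. This mechanism is pure DP. Its likelihood-ratio laws are exactly those of the spikes and their swaps.

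**Lemma 13.** *If $\alpha\ge2$ and $\alpha^2x^2q\le1/2$, then for integers $2\le\ell\le\alpha$ the $(q,x)$-spike satisfies*

$$q(x^\ell-\alpha x)\le\Delta_\ell(P\|Q)\le qx^\ell,\qquad\Delta_\ell(Q\|P)\le qx^\ell.$$

*Proof.* The likelihood ratio equals $x$ with probability $q$, and otherwise equals some $x'\in[1-qx,1)$. This gives the forward upper bound. By (5), the forward excess is at least $q(x^\ell-1-\ell(x-1))\ge q(x^\ell-\alpha x)$.

For the reverse excess, use (5) again. By Lemma 10(a), the atom $x$ contributes at most $\ell(\ell-1)qk_\ell(x)\le qx^\ell-q$. The other atom contributes at most

$$\tfrac12\alpha^2(qx)^2(1-qx)^{-\alpha-1}\le q,$$

because $(1-qx)^{\alpha+1}\ge1-(\alpha+1)/(2\alpha^2)\ge1/2$. ∎

### B.1. Proof of Theorem 8

Put $x_*=(1-\gamma)/\gamma>1$. Fix $a$ with $1<a<\min\{3/2,x_*\}$, and define

$$\beta=2-\frac4{1+a^2}\in(0,1),\qquad\rho=\Big(\frac{1+a^{-2}}{1+a^{-1}}\Big)^4<1.$$

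Let $\alpha=4j+2$. The mechanism $\mathcal M$ uses two spikes, with

$$z_1=1/a,\qquad z_2=a,\qquad x_i=x_*z_i>1,\qquad q_i=\tau(1-\gamma+\gamma x_i)^{-\alpha}.$$

Each $q_i$ decays exponentially in $j$, so Lemma 13 applies for large $j$.

**The binomial bound.** We have

$$b_\ell q_ix_i^\ell=\tau\Pr\Big[\mathrm{Bin}\Big(\alpha,\frac{z_i}{1+z_i}\Big)=\ell\Big].$$

Apply the lower bound of Lemma 13 with the first spike for $\ell\le\alpha/2$, and with the second for $\ell>\alpha/2$. We may include $\ell=0,1$, since $x_i^\ell-\alpha x_i\le0$ there. This gives

$$\Delta^{\rm bin}_{\mathcal M}\ge\tau\Pr\Big[\mathrm{Bin}\big(\alpha,\tfrac1{1+a}\big)\le\tfrac\alpha2\Big]+\tau\Pr\Big[\mathrm{Bin}\big(\alpha,\tfrac a{1+a}\big)>\tfrac\alpha2\Big]-\alpha(q_1x_1+q_2x_2).$$

The right side tends to $2\tau$ by the law of large numbers.

**A five-term polynomial.** We claim that, for all $z>0$,

$$\Big(\frac{1+z}{1+1/a}\Big)^{4j}\le\rho^j+\beta a^jz^j+a^{2j}z^{2j}+\beta a^jz^{3j}+\rho^jz^{4j}.\tag{12}$$

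Both sides satisfy $p(z)=z^{4j}p(1/z)$, so it suffices to treat $z\le1$.

- If $z\le a^{-2}$, the left side is at most $\rho^j$.
- If $a^{-1}\le z\le1$, it is at most $(az)^{2j}$, because $(1+z)^2/z$ decreases on $(0,1]$.
- If $a^{-2}\le z\le a^{-1}$, put $v=(az)^j$. On this interval, the derivative of $\log(1+z)$ with respect to $\log z$ is at least $1/(1+a^2)$. So the left side is at most $v^{2-\beta}$. The weighted AM–GM inequality bounds this by $(1-\beta)v^2+\beta v$.

This proves (12).

**The improved bound.** Write the right side of (12) as $\sum_dc_dz^d$. Since $1-\gamma+\gamma x_*z=(1-\gamma)(1+z)$, Proposition 7 applies with

$$y_d=\big((1-\gamma)(1+1/a)\big)^{4j}c_dx_*^{-d}.$$

By Lemma 13, every $\mathcal M'$ whose curve is at most that of $\mathcal M$ satisfies $\Delta_{\mathcal M'}(d+2)\le\max_iq_ix_i^{d+2}$. Substituting the definitions gives

$$\gamma^2y_dq_ix_i^{d+2}=\tau\Big(\frac{z_i}{1+z_i}\Big)^2c_dz_i^d\Big(\frac{1+1/a}{1+z_i}\Big)^{4j}\le\tau\Big(\frac a{1+a}\Big)^2c_da^{-\min\{d,4j-d\}}.$$

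As $j\to\infty$, the five terms behave as follows.

| $d$ | $0$ | $j$ | $2j$ | $3j$ | $4j$ |
|---|---|---|---|---|---|
| $c_da^{-\min\{d,4j-d\}}$ | $\rho^j$ | $\beta$ | $1$ | $\beta$ | $\rho^j$ |
| $\frac{\alpha(\alpha-1)}{(d+2)(d+1)}$ | $O(j^2)$ | $\to16$ | $\to4$ | $\to16/9$ | $1$ |

Proposition 7 therefore gives

$$\limsup_{j\to\infty}\Delta^{\rm opt}_{\mathcal M}\le\tau\Big(\frac a{1+a}\Big)^2(4+18\beta).$$

The right side tends to $\tau$ as $a\downarrow1$. Choose $a$ so that it is below $(1+\eta)\tau$, and then take $j$ large. ∎

### B.2. Proof of Theorem 9

**Upper bound.** Put $n=\alpha-2$. The definition of $\sigma_{n,d}$, with $p=\gamma u/(1-\gamma+\gamma u)$, gives

$$\binom nd\gamma^d(1-\gamma)^{n-d}u^d\le\sigma_{n,d}(1-\gamma+\gamma u)^n.$$

Also, $b_{d+2}(d+2)(d+1)=\alpha(\alpha-1)\gamma^2\binom nd\gamma^d(1-\gamma)^{n-d}$. Integrating as in (6) and using (5), we obtain

$$b_{d+2}\Delta_{d+2}(P\|Q)\le\sigma_{n,d}\Delta^{\rm pair}_{\mathcal M}\qquad\text{for every }(P,Q)\in\mathcal F_{\mathcal M}.$$

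Take the supremum over pairs and sum over $d$.

**Lower bound.** Use one spike for each $\ell=2,\dots,\alpha-1$, with

$$x_\ell=\frac{1-\gamma}{\gamma}\cdot\frac{\ell}{\alpha-\ell},\qquad q_\ell=\tau(1-\gamma+\gamma x_\ell)^{-\alpha}.$$

Take $\gamma$ small enough that every $x_\ell>1$, and then $\tau$ small enough for Lemma 13. In either direction, spike $\ell$ has subsampled excess at most $\sum_{m=0}^\alpha b_mq_\ell x_\ell^m=\tau$. Thus $\Delta^{\rm pair}_{\mathcal M}\le\tau$.

The maximum defining $\sigma_{\alpha,\ell}$ is attained at $p=\ell/\alpha$, so $b_\ell q_\ell x_\ell^\ell=\tau\sigma_{\alpha,\ell}$. Lemma 13 gives

$$\Delta^{\rm bin}_{\mathcal M}\ge\tau\sum_{\ell=2}^{\alpha-1}\sigma_{\alpha,\ell}\big(1-\alpha x_\ell^{1-\ell}\big).$$

As $\gamma\to0$, every $x_\ell$ tends to infinity. The supremum of the ratio is therefore at least $\sum_{\ell=2}^{\alpha-1}\sigma_{\alpha,\ell}\ge S_\alpha-3$. ∎
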